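# Saddle-point dynamics: the dimension of limit sets under strong quasiconvexity-quasiconcavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $\mathcal C^2$ functions that are strongly quasiconvex in one vector variable and strongly quasiconcave in the other, with parameter $s$. Cherukuri, Gharesifard, and Cortés proved that their saddle-point dynamics converges globally when the mixed Hessian is constant. We determine how large the limit sets can be without that hypothesis. If the gradient is $L$-Lipschitz and $\kappa=L/(2s)$, every compact invariant set has Hausdorff dimension at most $\kappa+2$, whatever the number of variables. The leading term is sharp. As $\kappa\to\infty$, and with $O(\kappa)$ variables, we construct smooth functions whose dynamics has an asymptotically stable torus of dimension $(1-o(1))\kappa$ in which every trajectory is dense. A bound on the mixed Hessian cannot replace $L$. Global convergence persists if that matrix stays within $\delta<s$ of a constant. For an absolute constant $C$ and enough variables, attracting tori of every dimension $d\ge2$ occur with a mixed Hessian of norm at most $Cs$.

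## 1. Introduction

For minimization by gradient flow, strong quasiconvexity serves about as well as strong convexity: every trajectory converges exponentially to the minimizer. For the saddle-point dynamics, which descends in one variable and ascends in the other, the corresponding result is more restricted. The work [3, Proposition 4.8] proves local convergence for strongly quasiconvex-quasiconcave functions, and global convergence when the mixed Hessian is constant. Our aim is to find what global conclusion survives without this last hypothesis. We show that a bound on the dimension of the limit sets survives, and we find its exact asymptotics.

#### Literature review

The study of saddle-point dynamics goes back to [2]. For $\mathcal C^2$ convex-concave functions with a saddle point, the limiting trajectories solve a linear differential equation [8]. General min-max problems can have spurious attractors [9]. Other learning dynamics in general games can be arbitrarily complex [1], and high-dimensional attractors have been observed for them numerically [6].

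Between these extremes, much recent work assumes a Polyak–Łojasiewicz (PL) inequality in each variable. This gives convergence when the time scales of the two variables are well separated [16]. The result closest to ours is due to Mourrat [11], who constructs a two-sided PL function of two scalar variables whose saddle-point dynamics has periodic trajectories. Its slices are unimodal with nondegenerate extrema, so the mere failure of global convergence in our setting is essentially contained in that work. Ha [7] uses a cycle to bound the time-scale separation needed in nonconvex-PL games. These results rest on one-dimensional limit sets. We know of no earlier upper bound, or higher-dimensional example, for the class considered here.

Our upper bound applies the theorem of Douady and Oesterlé [4]. The construction adapts four ideas:

- prescribing the derivative along a periodic trajectory, as in Franks' lemma [5];
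- equalizing multipliers by permuting directions, as in [17];
- inserting dynamics where a return map is close to the identity, as in [13];
- absorbing an error in extra coordinates, as in Nash's embedding theorem [12] and its use for dynamics in [15].

Here all four steps must be carried out by changing one scalar function, while keeping it globally quasiconvex-quasiconcave and losing nothing in the leading constant.

#### Statement of contributions

Our first result bounds the Hausdorff dimension of every compact invariant set by $\kappa+2$. The reason is that quasiconvexity-quasiconcavity allows at most one direction transverse to the flow to expand at any instant.

Our main result is a matching lower bound. For every $\vartheta>0$ and $d\ge2$, we construct a function on $\mathbb R^{3d+1}\times\mathbb R^{3d+1}$ with $\kappa\le(1+\vartheta)d+C_\vartheta$ for which a $d$-dimensional torus is the limit set of an open set of initial conditions. The largest possible dimension of a limit set is therefore $(1+o(1))\kappa$.

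The same construction shows how far the hypothesis in [3] can be relaxed. If the mixed Hessian deviates from a constant by at most $\delta<s$, all trajectories converge to the saddle point. If it may deviate by a sufficiently large absolute multiple of $s$, there is no bound on the dimension of limit sets that is independent of the number of variables.

#### Organization

Section 2 collects preliminaries and Section 3 states the problem. Section 4 proves the upper bounds and Section 5 constructs the examples. Section 6 concludes. The Appendix proves a perturbation lemma for strong quasiconvexity.

## 2. Preliminaries

This section fixes notation and recalls the facts on quasiconvexity and dimension that we use.

### 2.1. Notation

We write $p=(x,z)\in\mathbb R^n\times\mathbb R^m$, and $\|\cdot\|$ for the Euclidean and induced norms. We set
$$J=\operatorname{diag}(-I_n,I_m),\qquad [u,v]=u^\top Jv .$$
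Smooth means $\mathcal C^\infty$. We fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$.

### 2.2. Strong quasiconvexity

A function $f:\mathbb R^n\to\mathbb R$ is *strongly quasiconvex* with parameter $s>0$ if, for all $x,y$ and $\lambda\in[0,1]$,
$$\max\{f(x),f(y)\}-f((1-\lambda)x+\lambda y)\ge s\lambda(1-\lambda)\|x-y\|^2. \tag{2.1}$$
If $f$ is $\mathcal C^2$, this implies
$$f(y)\le f(x)\ \Longrightarrow\ \nabla f(x)^\top(x-y)\ge s\|x-y\|^2, \tag{2.2}$$
$$\nabla f(x)^\top v=0\ \Longrightarrow\ v^\top\nabla^2f(x)v\ge2s\|v\|^2. \tag{2.3}$$
For (2.2), let $\lambda\to0$ in (2.1). For (2.3), apply (2.1) to the points $x\pm hv$ with $\lambda=1/2$ and let $h\to0$.

Let $\mathcal Q(s)$ be the class of $\mathcal C^2$ functions $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ such that all the slices $F(\cdot,z)$ and $-F(x,\cdot)$ satisfy (2.1). These are the globally jointly strongly quasiconvex-quasiconcave functions of [3].

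By (2.2), a critical point of $F\in\mathcal Q(s)$ is a global min-max saddle point with strict inequalities. There is at most one. Indeed, two distinct critical points $(x,z)$ and $(\bar x,\bar z)$ would give
$$F(x,z)\le F(\bar x,z)\le F(\bar x,\bar z)\le F(x,\bar z)\le F(x,z)$$
with at least one strict inequality.

For $s\ge0$, we call a symmetric matrix $A$ *$s$-admissible for $F$ at $p$* if its diagonal blocks satisfy
$$v^\top A_{xx}v>2s\|v\|^2\quad(0\ne v\perp\nabla_xF(p)),\qquad v^\top A_{zz}v<-2s\|v\|^2\quad(0\ne v\perp\nabla_zF(p)).$$
These matrices form a convex set. By (2.3), if $F\in\mathcal Q(s_1)$ and $s<s_1$, then $\nabla^2F(p)$ is $s$-admissible for $F$ at every $p$.

### 2.3. Invariant sets and their dimension

A set $K$ is *invariant* under a flow $\phi_t$ if $\phi_t(K)=K$ for all $t$. A *minimal attracting $d$-torus* is an invariant, asymptotically stable, embedded copy of $\mathbb T^d$ in which every forward trajectory is dense. It is the $\omega$-limit set of every point in some neighborhood of it.

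Let $\alpha>0$ and $k=\lfloor\alpha\rfloor$. For a square matrix $Y$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and a symmetric matrix $S$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put
$$\operatorname{vol}_\alpha Y=\sigma_1\cdots\sigma_k\,\sigma_{k+1}^{\alpha-k},\qquad \operatorname{tr}_\alpha S=\lambda_1+\dots+\lambda_k+(\alpha-k)\lambda_{k+1}.$$
We use three known facts, all reviewed in [10].

1. The function $\operatorname{vol}_\alpha$ is submultiplicative.
2. If $\dot Y=A(t)Y$ and $Y(0)=I$, then [14]
$$\operatorname{vol}_\alpha Y(t)\le\exp\int_0^t\operatorname{tr}_\alpha\tfrac12(A+A^\top). \tag{2.4}$$
3. If $K$ is a compact invariant set of a $\mathcal C^1$ vector field and $\sup_K\operatorname{vol}_\alpha D\phi_t<1$ for some $t>0$, then $\dim_HK\le\alpha$ [4].

## 3. Problem statement

The saddle-point dynamics of $F$ is
$$\dot x=-\nabla_xF(x,z),\qquad \dot z=\nabla_zF(x,z),$$
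and we denote its vector field by $X_F=J\nabla F$. For $\kappa\ge1$, let $\mathfrak d(\kappa)$ be the supremum of the Hausdorff dimensions of the $\omega$-limit sets of bounded trajectories of $X_F$. The supremum is over all $n,m,s$ and all $F\in\mathcal Q(s)$ with
$$\|\nabla^2F\|\le2s\kappa\quad\text{everywhere}.$$
The factor $2$ makes $\kappa$ the usual condition number, since a $\mu$-strongly convex function satisfies (2.1) with $s=\mu/2$.

We ask whether $\mathfrak d(\kappa)$ is finite and how it grows. We also ask what can be said when only the mixed Hessian $\nabla_{xz}F$ is controlled.

## 4. Upper bounds on the limit sets

We first record the perturbative range of the argument in [3, Proposition 4.8].

**Proposition 4.1** *(Global convergence for a nearly constant mixed Hessian):* Let $F\in\mathcal Q(s)$ have a saddle point. If $\|\nabla_{xz}F-B\|\le\delta<s$ everywhere, for a constant $B\in\mathbb R^{n\times m}$, then the saddle point is globally exponentially stable.

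*Proof.* Place the saddle point at the origin. The vector $\nabla_xF(x,z)$ is within $\delta\|z\|$ of $\nabla_xF(x,0)+Bz$. Likewise, $\nabla_zF(x,z)$ is within $\delta\|x\|$ of $\nabla_zF(0,z)+B^\top x$. By (2.2),
$$p^\top X_F(p)\le-s\|p\|^2+2\delta\|x\|\|z\|\le-(s-\delta)\|p\|^2.\qquad\square$$

The next result makes no assumption on the mixed Hessian.

**Theorem 4.2** *(Upper bound on the dimension of invariant sets):* Let $F\in\mathcal Q(s)$ satisfy $\nabla_{xx}F\succeq-LI$ and $\nabla_{zz}F\preceq LI$, with $L\ge0$. Then every compact invariant set $K$ of $X_F$ satisfies
$$\dim_HK\le2+\frac L{2s}.$$

*Proof.* Fix $\alpha$ with $2+L/(2s)<\alpha\le n+m$. If there is none, the claim is trivial. Put $c=2s(\alpha-2)-L>0$, $X=X_F$, and $A=DX$. The symmetric part of $A$ is
$$S=\operatorname{diag}(-\nabla_{xx}F,\nabla_{zz}F)\preceq LI.$$
By (2.3), $S\preceq-2sI$ on the subspace $W=(\nabla_xF)^\perp\times(\nabla_zF)^\perp$. Where $X\ne0$, this subspace lies in $X^\perp$ and has codimension at most one there.

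If an equilibrium exists, choose an open ball $\mathcal B$ centered at it on which $S\preceq-sI$. Otherwise let $\mathcal B=\emptyset$. The ball is positively invariant, and (2.4) gives $\operatorname{vol}_\alpha D\phi_t\le e^{-s\alpha t}$ in it. On $K\setminus\mathcal B$, the norm $\|X\|$ is bounded above and away from zero.

Along a piece of trajectory in $K\setminus\mathcal B$, let the columns of $U(t)$ be a $\mathcal C^1$ orthonormal frame of $X^\perp$. For $\varepsilon>0$, write a solution of $\dot v=Av$ as $v=\varepsilon^{-1}\tau X+Uy$. Since $\dot X=AX$ and $X^\top\dot U=-X^\top A^\top U$, we obtain
$$\dot\tau=2\varepsilon\|X\|^{-2}X^\top SUy,\qquad \dot y=(U^\top AU-U^\top\dot U)y .$$
The matrix $U^\top\dot U$ is skew-symmetric. The symmetric part of this system is therefore $\operatorname{diag}(0,U^\top SU)+O(\varepsilon)$, uniformly on $K\setminus\mathcal B$.

By the property of $W$ and the Courant–Fischer theorem, the ordered eigenvalues of $\operatorname{diag}(0,U^\top SU)$ are at most
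$$L,\ 0,\ -2s,\ \dots,\ -2s .$$
For small $\varepsilon$, the symmetric part thus has $\operatorname{tr}_\alpha\le-c/2$. With $\varepsilon$ fixed, the map $v\mapsto(\tau,y)$ and its inverse are uniformly bounded.

Split each trajectory in $K$ at its entrance time into $\mathcal B$, if it has one. Submultiplicativity and (2.4) give
$$\sup_K\operatorname{vol}_\alpha D\phi_t\le Ce^{-t\min\{c/2,\,s\alpha\}},$$
which is less than $1$ for large $t$. Hence $\dim_HK\le\alpha$, and we let $\alpha$ decrease to $2+L/(2s)$. $\square$

**Remark 4.3** *(Relationship with the PL condition):* A strongly quasiconvex $f$ with $L$-Lipschitz gradient satisfies $f-\min f\le\frac L{2s^2}\|\nabla f\|^2$, by (2.2). The functions defining $\mathfrak d(\kappa)$ therefore satisfy the two-sided PL condition of [11, 16]. Theorem 4.2 has no analogue in that larger class. To see this, let $f$ be a planar two-sided PL function with Lipschitz gradient and a periodic trajectory, such as the planar restriction of the function in Lemma 5.3 below. Take rationally independent $c_1,\dots,c_d\in[1,2]$. The function $\sum_ic_if(x_i,z_i)$ has Lipschitz and PL constants independent of $d$, and its dynamics has a $d$-torus as an $\omega$-limit set. Sums of this kind do not preserve quasiconvexity, so our lower bound needs a different construction. •

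## 5. Construction of high-dimensional attractors

This section shows that Theorem 4.2 is asymptotically sharp, and that the threshold in Proposition 4.1 is sharp up to an absolute factor.

**Theorem 5.1** *(Attracting tori of nearly maximal dimension):* There are constants $C_\vartheta$, for each $\vartheta>0$, and an absolute constant $C$ with the following properties. Let $s>0$, $d\ge2$, and $n,m\ge3d+1$.

(i) There is a smooth $F\in\mathcal Q(s)$ with $\|\nabla^2F\|\le2s\big((1+\vartheta)d+C_\vartheta\big)$ everywhere such that $X_F$ has a minimal attracting $d$-torus.

(ii) There is a smooth $F\in\mathcal Q(s)$ with $\|\nabla_{xz}F\|\le Cs$ everywhere such that $X_F$ has a minimal attracting $d$-torus.

In both cases the origin is the unique saddle point and all forward trajectories are bounded.

Theorems 4.2 and 5.1(i) together answer the first question of Section 3.

**Corollary 5.2** *(Largest dimension of a limit set):* One has $\mathfrak d(\kappa)\le\kappa+2$ and $\lim_{\kappa\to\infty}\mathfrak d(\kappa)/\kappa=1$.

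The idea is to let $d$ directions take turns. During one revolution along a periodic trajectory, one transverse direction expands at a rate close to $L$, while the others contract at a rate close to $2s$. The directions are permuted cyclically once per revolution. If $L\approx2sd$, a suitable iterate of the linearized return map is the identity on all $d$ directions. A $\mathcal C^2$-small change of the function then creates the torus.

### 5.1. A periodic trajectory with dimension-independent constants

Write $x=(x_0,x')$ and $z=(z_0,z')$ with $x_0,z_0\in\mathbb R$. We call $\{x'=0,\ z'=0\}$ *the plane*. For $\epsilon>0$, put
$$Q(x,z)=x_0z_0+\tfrac\epsilon2\big(\|x\|^2-\|z\|^2\big), \tag{5.1}$$
which belongs to $\mathcal Q(\epsilon/2)$.

For a curve $\gamma(t)$ in the plane, let $\nu=(\nu_x,\nu_z)$ be its unit normal in the plane, and let
$$\sigma=[\nu,\nu]=\nu_z^2-\nu_x^2 .$$
Adding $a\nu\nu^\top$ to the Hessian will change the normal expansion rate by $\sigma a$. To reach the sharp constant, we need $|\sigma|$ close to $1$ most of the time.

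**Lemma 5.3** *(Base function):* For each $\theta\in(0,1)$ there are constants $\epsilon,L_1,T>0$ and $s_1\in(0,\epsilon/2]$, and a smooth function $F_1$ of $(x_0,z_0,\|x'\|^2,\|z'\|^2)$, all independent of $n,m\ge3$, with the following properties.

(i) $F_1\in\mathcal Q(s_1)$, $\|\nabla^2F_1\|\le L_1$, $\nabla F_1(0)=0$, and $F_1=Q$ outside a compact set.

(ii) $X_{F_1}$ has a periodic trajectory $\gamma$ in the plane, of least period $T$. Its normal $\nu$ makes one full turn with nonzero angular velocity, and $\int_0^T|\sigma|\,dt>(1-\theta)T$.

(iii) Along $\gamma$, the Hessian of $F_1$ is block diagonal with respect to $(x_0,z_0)$, $x'$, and $z'$. The last two blocks are $k(t)I$ and $-k(t)I$ for a smooth function $k$.

*Proof. Step I: a closed orbit.* Let $\rho$ be the polar radius in the plane. Let $b\ge0$ be a smooth function supported in the disc of radius $1/10$ about $(1/2,\sqrt3/2)$ and positive at its center. On this disc, $z_0>x_0\ge0.4$. Put $H=\Lambda(\rho-1)b$ and
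$$F_0=Q+\epsilon H(x_0,z_0)\,\chi\big(\epsilon\|x'\|^2+\epsilon\|z'\|^2\big).$$
The plane is invariant. On its bounded subsets, $X_{F_0}=(-z_0,x_0)+O(\epsilon)$ in $\mathcal C^1$. One revolution starting from the positive $x_0$-axis changes $\rho^2/2$ by $\epsilon\mathcal M(\rho)+O(\epsilon^2)$, where
$$\mathcal M(\rho)=\int_0^{2\pi}\big(-\rho^2-x_0\partial_{x_0}H+z_0\partial_{z_0}H\big)\,d\varphi$$
is computed on the circle of radius $\rho$.

On the unit circle the integrand is $-1+\Lambda b(z_0^2-x_0^2)$. Fix $\Lambda$ so that $\mathcal M(1)>0$. Since $\mathcal M(2)=-8\pi$, the intermediate value theorem gives, for small $\epsilon$, a closed orbit $\gamma_0$ within $O(\epsilon)$ of a circle of radius in $[1,2]$.

Because $\ddot\gamma_0=DX_{F_0}\dot\gamma_0$, the velocity turns at rate $1+O(\epsilon)$. On $\gamma_0$, the function $F_0=x_0z_0+O(\epsilon)$ changes sign. At points of $\gamma_0$ with $|F_0|\le2\epsilon$ we have $\nu_x\nu_z=O(\epsilon)$. For small $\epsilon$, these points therefore satisfy
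$$|\sigma|=(1-4\nu_x^2\nu_z^2)^{1/2}\ge1-\theta/2. \tag{5.2}$$

*Step II: admissibility.* We claim that $\nabla^2F_0$ is $0$-admissible for $F_0$ everywhere if $\epsilon$ is small. Only the support of $F_0-Q$ needs checking. There $\|x'\|\le\epsilon^{-1/2}$, so
$$\partial_{x_0}F_0=z_0+O(\epsilon),\qquad\nabla_{x'}F_0=O(\epsilon^{1/2}).$$
A unit vector $v\perp\nabla_xF_0$ thus has $v_0=O(\epsilon^{1/2})$. The $x_0x_0$, $x_0x'$, and $x'x'$ blocks of $\nabla^2(F_0-Q)$ are $O(\epsilon)$, $O(\epsilon^{3/2})$, and $O(\epsilon^2)$, respectively. Hence
$$v^\top\nabla_{xx}F_0\,v=\epsilon+O(\epsilon^2)>0.$$
The argument in $z$ is the same, and no constant depends on $n,m$. We now fix $\epsilon$.

*Step III: slowing down the orbit.* Choose a smooth $\psi:\mathbb R\to\mathbb R$ with $\delta\le\psi'\le1$, such that $\psi'=\delta$ on $[-\epsilon,\epsilon]$ and $\psi'=1$ outside $[-2\epsilon,2\epsilon]$. The vector field of $\psi\circ F_0$ is $\psi'(F_0)X_{F_0}$. Let $\gamma$ be the resulting reparametrization of $\gamma_0$.

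As $\delta\to0$, its period $T$ tends to infinity, while the time spent in $\{|F_0|>2\epsilon\}$ stays bounded. By (5.2), we can fix $\delta$ so that (ii) holds.

We now undo this change at infinity. The function $\bar\psi(u)=\psi(u)-u$ is bounded, as are its derivatives. Put
$$F_1=F_0+\chi(\|p\|^2/\ell^2)\,\bar\psi(F_0),$$
where $\ell$ is so large that the ball $\|p\|^2<\ell^2/3$ contains $\gamma$ and the support of $F_0-Q$. In this ball $F_1=\psi\circ F_0$. Its Hessian is $0$-admissible there by Step II, and (iii) holds with $k=\epsilon\psi'(F_0(\gamma))$.

Outside the ball, $F_0=Q$ and $1+\chi\bar\psi'\ge\delta$. A unit vector $v\perp\nabla_xF_1$ then satisfies $\nabla_xQ^\top v=O(1/\ell)$, and consequently
$$v^\top\nabla_{xx}F_1\,v=(1+\chi\bar\psi')\epsilon+O(\ell^{-2})>0$$
for large $\ell$. The same argument applies in $z$.

For $n=m=3$, Lemma A.1(i) now provides $s_1$, and the Hessian is bounded by some $L_1$. The same constants work for all $n,m\ge3$. Indeed, both (2.1) and the bound $|v^\top\nabla^2F_1(p)v|\le L_1\|v\|^2$ involve at most two vectors in each of the spaces of $x'$ and $z'$. Orthogonal maps of these spaces preserve $F_1$ and move those vectors into the first two coordinates. $\square$

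### 5.2. Prescribing the linearized return map

Fix $\theta$ and the objects of Lemma 5.3, and set
$$\mu=s_1,\qquad s=\frac{\mu}{2(1+\theta)}. \tag{5.3}$$
Let $d\ge2$ and $n,m\ge3d+1$. Near $\gamma$, use the coordinates $(t,w)$ defined by
$$(x_0,z_0)=\gamma(t)+\xi_0\nu(t),\qquad w=(\xi_0,x',z'),\qquad t\in\mathbb R/T\mathbb Z.$$
For $1\le i\le d-1$, let $\xi_i=z'_i$ if $i$ is odd and $\xi_i=x'_i$ if $i$ is even. We reorder $w$ so that $\xi=(\xi_0,\dots,\xi_{d-1})$ comes first. We call the last $2d+1$ coordinates of each of $x'$ and $z'$ *auxiliary*. They are distinct from the $\xi_i$.

Let $\mathcal Z$ be the set of four times at which $\nu_x\nu_z=0$. Choose a closed arc $I_0$, disjoint from $\mathcal Z$, on which $\sigma<0$. We take it so short that
$$\int_{[0,T]\setminus I_0}|\sigma|\,dt>(1-\theta)T. \tag{5.4}$$
Choose two more short closed arcs $I_1,I_2$ so that all three are disjoint. Place $t=0$ outside the three arcs, at a point where $\sigma<0$.

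We next fix smooth periodic coefficients, none of which depends on $d$. Let $a_0=\nu^\top J\nabla^2F_1(\gamma)\nu$.

- The function $c_0$ is supported in $I_0$ and satisfies $\int c_0\sqrt{-\sigma}\,dt=\pi/2$.
- For odd $i$, all $c_i$ equal one function supported in $I_1$ with integral $\pi/2$.
- For even $i\ge2$, all $c_i$ equal one function supported in $I_2$ with integral $\pi/2$.
- The function $a_*$ vanishes on $\mathcal Z$ and satisfies $a_0+\sigma a_*-\dot\sigma/(2\sigma)=-\mu$ on $I_0$.

Finally, let $a$ be any smooth periodic function such that
$$a=0\text{ on }\mathcal Z,\qquad a=a_*\text{ on }I_0,\qquad\int_0^T(a_0+\sigma a)\,dt=(d-1)\mu T. \tag{5.5}$$
We choose it in Section 5.4. Define
$$R(t,w)=\frac{\mu-k(t)}2\big(\|x'\|^2-\|z'\|^2\big)+\frac{a(t)}2\xi_0^2+\sum_{i=0}^{d-2}c_i(t)\xi_i\xi_{i+1}$$
and, for large $j$,
$$G_j=F_1+\chi\big(2+j^{-1}\log\|w\|\big)\,R(t,w).$$
The cutoff equals $1$ near $\gamma$ and vanishes for $\|w\|\ge e^{-4j/3}$. Thus $G_j$ is smooth and $\gamma$ is still a trajectory.

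The first and second derivatives of the cutoff are $O(j^{-1}\|w\|^{-1})$ and $O(j^{-1}\|w\|^{-2})$. Let $M(t)$ be the Hessian of $R$ at $\gamma(t)$ in the original coordinates. Then $G_j\to F_1$ in $\mathcal C^1$ and, uniformly,
$$\nabla^2G_j=\nabla^2F_1+\chi\,M(t)+O(1/j). \tag{5.6}$$
The couplings $c_i$ form a tridiagonal matrix, so
$$\|M(t)-a(t)\nu\nu^\top\|\le C_0, \tag{5.7}$$
with $C_0$ independent of $d,n,m$, and $a$.

**Lemma 5.4** *(Admissibility and linearized return map):* The matrix $\nabla^2F_1(\gamma(t))+M(t)$ is $s$-admissible for $F_1$ at $\gamma(t)$, for every $t$. Over one period starting at $t=0$, the linearized flow of $X_{G_j}$ acts on $w$ as $\operatorname{diag}(P,e^{-\mu T}I)$. Here $P\in\mathbb R^{d\times d}$ permutes the coordinate axes cyclically and $P^d=\pm I$.

*Proof.* Along $\gamma$ we have $\nabla_xF_1=(-\dot x_0,0)$. If $\dot x_0\ne0$, a vector $v\perp\nabla_xF_1$ has $v_0=0$. Each product $\xi_i\xi_{i+1}$ contains a coordinate of $z'$, so the quadratic form to be tested equals $\mu\|v\|^2>2s\|v\|^2$.

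If $\dot x_0=0$, then $t\in\mathcal Z$ and $a=c_0=0$. The $xx$ block is then $\operatorname{diag}(\partial_{x_0}^2F_1,\mu I)$, and its first entry is at least $2s_1$ by (2.3). The argument in $z$ is the same, since each product with $i\ge1$ also contains a coordinate of $x'$.

Because $\dot\gamma$ solves the variational equation, that equation closes in the coordinates $w$. By Lemma 5.3(iii), it reads
$$\dot\xi_0=(a_0+\sigma a)\xi_0+\sigma c_0\xi_1,$$
$$\dot\xi_i=-\mu\xi_i+(-1)^{i+1}(c_{i-1}\xi_{i-1}+c_i\xi_{i+1}),\qquad1\le i\le d-1,$$
with $\xi_d:=0$. All remaining coordinates decay at rate $\mu$.

On $I_0$, the variable $r=\xi_0/\sqrt{-\sigma}$ satisfies
$$\dot r=-\mu r-c_0\sqrt{-\sigma}\,\xi_1,\qquad\dot\xi_1=-\mu\xi_1+c_0\sqrt{-\sigma}\,r .$$
The pair makes a quarter turn, so crossing $I_0$ exchanges axes $0$ and $1$. In the same way, crossing $I_1$ exchanges axes $i$ and $i+1$ for odd $i\le d-2$, and crossing $I_2$ does so for even $i$ with $2\le i\le d-2$. Outside the three arcs the system is diagonal.

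The permutation induced by $P$ is thus a product of the $d-1$ adjacent transpositions, each used once. Each factor joins two different cycles, so the product is a $d$-cycle. It follows that $P^d=\pm(\det P)I$. By Liouville's formula and (5.5), $\det P=1$. $\square$

### 5.3. Creating the torus

In the next step we may only perturb the function, and cannot perturb the vector field freely. This imposes an integrability condition, which we meet by using the auxiliary coordinates.

**Proposition 5.5** *(Creation of a torus by a small perturbation):* Let $G=G_j$ for a fixed large $j$. There are smooth functions $E$, arbitrarily small in $\mathcal C^2$ and supported arbitrarily close to $\gamma$, such that $X_{G+E}$ has a minimal attracting $d$-torus.

*Proof. Step I: a flow box and the target dynamics.* At $\gamma(0)$, the derivative of $G$ along $X_G$ is
$$[X_G,X_G]=-\sigma\|X_G\|^2>0.$$
A small piece $\Sigma$ of the level set $\{G=h_0\}$ through $\gamma(0)$ is therefore a transversal, on which $w$ is a coordinate. By Lemma 5.4, its return map $\Pi$ satisfies $D\Pi(0)=\operatorname{diag}(P,e^{-\mu T}I)$.

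Let $\Phi_h$ be the flow of $\hat X=X_G/[X_G,X_G]$, so that $G(\Phi_h(w))=h_0+h$ for $w\in\Sigma$. For small $\Sigma$ and $h_1$, the map $(h,w)\mapsto\Phi_h(w)$, $0\le h\le h_1$, is a bi-Lipschitz chart of a flow box. Trajectories near $\gamma$ cross this box once per revolution. Since $G$ is even in the auxiliary coordinates, the subspace on which they vanish is invariant.

Let $N\in\{d,2d\}$ be the order of $P$. None of $P,\dots,P^{N-1}$ fixes $(1,0,\dots,0)$. Choose a closed ball $\mathcal U\subset\mathbb R^d$ about that point such that
$$P^i\mathcal U\cap\mathcal U=\emptyset\qquad(0<i<N), \tag{5.8}$$
and let $\mathcal U'$ be a smaller concentric closed ball.

The torus $\mathbb T^{d-1}$ embeds as a hypersurface in the interior of $\mathcal U'$, by repeatedly forming hypersurfaces of revolution. Let $(\varphi,\tau)\in\mathbb T^{d-1}\times[-1,1]$ be coordinates on a collar of it inside that interior. Choose a smooth, compactly supported vector field on $\mathbb R^d$ that is given on the collar by
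$$\dot\varphi=\Omega,\qquad\dot\tau=-\tau,$$
where $\Omega$ has rationally independent entries. Let $g$ be its time-$\eta$ map. We let $\eta\to0$, avoiding the countably many values for which translation by $\eta\Omega$ is not minimal.

For $u\in\mathcal U$, define two points of $\Sigma$ by
$$w_-(u)=\Pi^N(\eta u,0),\qquad w_+(u)=(\eta g(u),0).$$
In Steps I–III, an $O(\cdot)$ estimate for a function of $(h,u)$ or $(h,u,v)$ also applies to each of its derivatives in those variables. Constants may depend on $G$ but not on $\eta$. With this convention,
$$w_\pm(u)=(\eta u,0)+O(\eta^2).$$
We will make the trajectory that enters the box at $w_-(u)$ leave it at $\Phi_{h_1}(w_+(u))$.

*Step II: connecting curves.* Put
$$\iota(h,u)=\Phi_h\Big(\chi(h/h_1)\,w_-(u)+\big(1-\chi(h/h_1)\big)w_+(u)\Big).$$
Its auxiliary coordinates vanish, $G\circ\iota=h_0+h$, and $\partial_{u_i}\iota=O(\eta)$. Moreover, $\partial_h\iota=\hat X(\iota)+O(\eta^2)$, with an error supported in the middle third of $[0,h_1]$.

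Since $G\circ\iota$ does not depend on $u$, we have $[\hat X(\iota),\partial_{u_i}\iota]=0$. Define $\beta(h,u)\in\mathbb R^d$ by
$$[\partial_h\iota,\partial_{u_i}\iota]=2\eta^{3/2}\beta_i .$$
Then $\beta=O(\eta^{3/2})$, and $\beta$ is supported in the middle third.

Write the auxiliary coordinates of $x$ and $z$ as $(y_+-y_-)/\sqrt2$ and $(y_++y_-)/\sqrt2$, respectively, with $y_\pm\in\mathbb R^{2d+1}$. On the auxiliary space,
$$[y,\bar y]=y_+^\top\bar y_-+y_-^\top\bar y_+.$$
Let $\zeta_0$ be smooth, compactly supported in $(0,h_1)$, and equal to $1$ near the middle third. Define $y(h,u)$ by
$$y_+=\eta^{3/2}\zeta_0(h)\,(u\cos h,\ u\sin h,\ h),\qquad y_-=(-\beta\sin h,\ \beta\cos h,\ -u^\top\beta).$$
Near the middle third, differentiation gives
$$\partial_hy_+^\top\partial_{u_i}y_-=\eta^{3/2}\big(u^\top\partial_{u_i}\beta-\partial_{u_i}(u^\top\beta)\big)=-\eta^{3/2}\beta_i,$$
$$\partial_hy_-^\top\partial_{u_i}y_+=-\eta^{3/2}\beta_i .$$
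Elsewhere both $\beta$ and $y_-$ vanish. The map $\tilde\iota=\iota+y$ therefore satisfies $\tilde\iota-\iota=O(\eta^{3/2})$ and the exact identities
$$[\partial_h\tilde\iota,\partial_{u_i}\tilde\iota]=0,\qquad i=1,\dots,d. \tag{5.9}$$

*Step III: turning the curves into trajectories.* Define
$$e_0=h_0+h-G(\tilde\iota),\qquad e_1=\frac{J\partial_h\tilde\iota}{[\partial_h\tilde\iota,\partial_h\tilde\iota]}-\nabla G(\tilde\iota).$$
Evenness of $G$ in the auxiliary coordinates gives $e_0=G(\iota)-G(\iota+y)=O(\eta^3)$. The identity $J\hat X/[\hat X,\hat X]=\nabla G$ gives $e_1=O(\eta^{3/2})$. Both vanish for $h$ outside the support of $\zeta_0$. From their definitions and (5.9),
$$\partial_he_0=e_1^\top\partial_h\tilde\iota,\qquad\partial_{u_i}e_0=e_1^\top\partial_{u_i}\tilde\iota. \tag{5.10}$$
These are the compatibility conditions for a function to have value $e_0$ and gradient $e_1$ along $\tilde\iota$.

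To construct such a function, let $v$ range over the unit ball of $\mathbb R^{n+m-1-d}$ and put
$$\Xi(h,u,v)=\Phi_h(\eta u,\eta v)+\big(\tilde\iota(h,u)-\Phi_h(\eta u,0)\big).$$
The term in parentheses is $O(\eta^{3/2})$. With respect to the unscaled variables $(h,\eta u,\eta v)$, its first derivatives are $O(\eta^{1/2})$ and its second derivatives are $O(\eta^{-1/2})$. These variables range over a convex set, so $\Xi$ is a uniformly bi-Lipschitz chart in them for small $\eta$. Its inverse has second derivatives $O(\eta^{-1/2})$.

Let $\zeta(u,v)$ be a fixed cutoff, supported in the interior of the domain of $(u,v)$ and equal to $1$ near $\mathcal U'\times\{0\}$. Define
$$E(\Xi(h,u,v))=\zeta(u,v)\big(e_0(h,u)+e_1(h,u)^\top\partial_v\Xi(h,u,0)\,v\big),$$
and extend $E$ by zero. This function is smooth.

Since $\partial_v\Xi=O(\eta)$, the right side is $O(\eta^{5/2})$. In the unscaled variables its gradient is $O(\eta^{3/2})$ and its Hessian is $O(\eta^{1/2})$. The chain rule yields
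$$\|E\|_{\mathcal C^2}=O(\eta^{1/2}).$$

By (5.10) and the definition of $E$, we have $\nabla E(\tilde\iota)=e_1$ for $u\in\mathcal U'$. Hence $X_{G+E}(\tilde\iota)$ is a positive multiple of $\partial_h\tilde\iota$. Each curve $\tilde\iota(\cdot,u)$ with $u\in\mathcal U'$ is thus an orbit segment from $w_-(u)$ to $\Phi_{h_1}(w_+(u))$.

*Step IV: the new return map.* Let $\tilde\Pi$ be the return map of $X_{G+E}$ on $\Sigma$. In the flow-box chart, the support of $E$ has $\xi/\eta$ within $O(\eta^{1/2})$ of $\mathcal U$. On the other hand,
$$\Pi^i(w_+(u))=(\eta P^iu,0)+O(\eta^2).$$
By (5.8), the next $N-1$ crossings of the box avoid that support. Therefore, for $u$ in the collar,
$$\tilde\Pi^N(w_-(u))=\Pi^N(w_+(u))=w_-(g(u)). \tag{5.11}$$

Let $\mathcal T_0=w_-(\{\tau=0\})$. Its first $N-1$ images under $\tilde\Pi$ are disjoint from it, and $\tilde\Pi^N$ acts on it as a minimal translation. The trajectories through $\mathcal T_0$ thus form an embedded mapping torus $\mathcal T$ of that translation. It is diffeomorphic to $\mathbb T^d$, and every forward trajectory in it is dense.

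It remains to prove asymptotic stability. Near $\mathcal T_0$, use the coordinates $(u,v)\mapsto w_-(u)+(0,\eta v)$ on $\Sigma$. As $\eta\to0$, we have $\tilde\Pi\to\Pi$ in $\mathcal C^1$. In these coordinates,
$$D\tilde\Pi^N=\operatorname{diag}(I,e^{-\mu NT}I)+o(1).$$
By (5.11), $\tilde\Pi^N$ sends $(u,0)$ to $(g(u),0)$. For small $\eta$, there is thus a $\lambda<1$ such that the image $(u^+,v^+)$ of $(u,v)$ satisfies
$$\|v^+\|\le\lambda\|v\|,\qquad\|u^+-g(u)\|\le\|v\|.$$
Also $\tau(g(u))=e^{-\eta}\tau(u)$. For a large enough constant $C'$, the function $|\tau(u)|+C'\|v\|$ therefore decreases by a fixed factor less than $1$ under $\tilde\Pi^N$. Hence $\mathcal T_0$ is asymptotically stable for $\tilde\Pi^N$, and $\mathcal T$ is asymptotically stable for the flow. $\square$

### 5.4. Proof of Theorem 5.1

Multiplying $F$ by a positive constant preserves its orbits and scales $s$ and the Hessian equally. It suffices to treat the value of $s$ in (5.3).

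Let $a$ satisfy (5.5). For each large $j$, use Proposition 5.5 to choose $E_j$ with $\|E_j\|_{\mathcal C^2}\le1/j$, supported within $1/j$ of $\gamma$. Put $F^{(j)}=G_j+E_j$. These functions equal $Q$ outside a fixed compact set, converge to $F_1$ in $\mathcal C^1$, and have uniformly bounded Hessians.

Suppose that $p_j\to p$ and $\nabla^2F^{(j)}(p_j)\to A$ along a subsequence. By (5.6), either $A=\nabla^2F_1(p)$, or $p=\gamma(t)$ and $A=\nabla^2F_1(p)+cM(t)$ for some $c\in[0,1]$. By Lemma 5.4 and convexity, $A$ is $s$-admissible for $F_1$ at $p$. Lemma A.1(ii) then shows that $F=F^{(j)}$ belongs to $\mathcal Q(s)$ for large $j$.

The dynamics of $F$ has a minimal attracting $d$-torus. The origin is still critical, so it is the unique saddle point. Outside a compact set, $p^\top X_F=-\epsilon\|p\|^2$, so forward trajectories are bounded. For large $j$, (5.6) and (5.7) also give
$$\|\nabla^2F\|\le C_1+\max|a|,\qquad\|\nabla_{xz}F\|\le C_1+\max|a\nu_x\nu_z|, \tag{5.12}$$
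where $C_1=L_1+C_0+1$ depends only on $\theta$. It remains to choose $a$.

For (i), use (5.4) to fix a smooth $\hat a$ that vanishes on $I_0\cup\mathcal Z$ and satisfies
$$|\hat a|\le1,\qquad\int_0^T\sigma\hat a\,dt\ge(1-\theta)T .$$
Take $a=a_*+\lambda_d\hat a$, with $\lambda_d$ determined by (5.5). Then $|\lambda_d|\le\mu d/(1-\theta)+O_\theta(1)$. By (5.3) and (5.12),
$$\frac{\|\nabla^2F\|}{2s}\le\frac{1+\theta}{1-\theta}\,d+O_\theta(1).$$
Choosing $\theta$ with $(1+\theta)/(1-\theta)\le1+\vartheta$ proves (i).

For (ii), fix $\theta=1/2$ and $t_0\in\mathcal Z$. Near $t_0$, the function $\sigma$ has constant sign, $|\sigma|\ge1/2$, and $|\nu_x\nu_z|=O(|t-t_0|)$. The integral of $|\sigma|/|\nu_x\nu_z|$ therefore diverges at $t_0$.

Consider smooth functions $\hat a$ compactly supported in a small punctured neighborhood of $t_0$, disjoint from $I_0$, with $|\hat a\nu_x\nu_z|\le1$. By the divergence, $\int\sigma\hat a\,dt$ takes every real value on this family. We can thus satisfy (5.5) with $a=a_*+\hat a$, and (5.12) gives
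$$\|\nabla_{xz}F\|\le C_1+\max|a_*|+1 .$$
Neither this bound nor $s$ depends on $d,n,m$, which proves (ii). $\square$

## 6. Conclusions

We have determined how much of the global convergence theorem of [3] survives when the mixed Hessian is allowed to vary. For strongly quasiconvex-quasiconcave functions with condition number $\kappa$, the largest dimension of a limit set of a bounded trajectory is $(1+o(1))\kappa$, and asymptotically stable tori achieve this order and constant. The deviation of the mixed Hessian from a constant that can always be tolerated is of order $s$. Beyond that order, it gives no bound on limit sets that is uniform in the number of variables.

The tori we construct lie in a thin neighborhood of a closed curve, and we make no claim about the size of their basins. The lower-order behavior of $\mathfrak d(\kappa)$ and the best constant in Proposition 4.1 remain open.

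## Appendix

The following lemma passes from pointwise conditions on the Hessian to the global inequality (2.1).

**Lemma A.1** *(Verification and persistence of strong quasiconvexity-quasiconcavity):* Let $F$ be $\mathcal C^2$ and equal to the function $Q$ in (5.1) outside a compact set $K$.

(i) If $\nabla^2F(p)$ is $0$-admissible for $F$ at every $p$, then $F\in\mathcal Q(s_1)$ for some $s_1>0$.

(ii) Let $F\in\mathcal Q(s_1)$ and $0<s<s_1\le\epsilon/2$. Let $F^{(j)}$ be $\mathcal C^2$ functions that equal $Q$ outside $K$, converge to $F$ in $\mathcal C^1$, and have uniformly bounded Hessians. Suppose that whenever $p_j\to p$ and $\nabla^2F^{(j)}(p_j)\to A$ along a subsequence, $A$ is $s$-admissible for $F$ at $p$. Then $F^{(j)}\in\mathcal Q(s)$ for all large $j$.

*Proof.* We prove both parts together, setting $s=0$ and $F^{(j)}=F$ in part (i).

In both cases, each slice $F(\cdot,z)$ satisfies (2.1) and (2.2) with this $s$, and the inequalities are strict when $x\ne y$ and $0<\lambda<1$. In (ii), this follows from $s<s_1$. In (i), the restriction of a slice to any line is coercive, and all its critical points are nondegenerate minima. It therefore has exactly one critical point, with negative derivative before it and positive derivative after it. This gives the strict inequalities.

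Suppose the conclusion fails, say in the variable $x$. The argument in $z$ is identical. Along a subsequence there are $z_j$, $x_j\ne y_j$, and $\lambda_j\in(0,1/2]$ such that the ratios
$$\Gamma_j=\frac{\max\{f_j(x_j),f_j(y_j)\}-f_j(m_j)}{\lambda_j(1-\lambda_j)\|x_j-y_j\|^2}$$
satisfy $\limsup\Gamma_j\le s$. Here $f_j=F^{(j)}(\cdot,z_j)$ and $m_j=(1-\lambda_j)x_j+\lambda_jy_j$.

Since $Q\in\mathcal Q(\epsilon/2)$, for large $j$ at least one of $(x_j,z_j)$, $(y_j,z_j)$, $(m_j,z_j)$ lies in $K$. In particular, $z_j$ is bounded. After passing to a subsequence, one of the following three cases occurs.

*Case 1: $\|x_j-y_j\|\to\infty$.* Let $u_j$ be the endpoint with the larger value of $Q(\cdot,z_j)$. Then $Q(u_j,z_j)\to\infty$, so $(u_j,z_j)\notin K$ for large $j$. The numerator of $\Gamma_j$ is at least $Q(u_j,z_j)-f_j(m_j)$. This equals $Q(u_j,z_j)-Q(m_j,z_j)$ if $(m_j,z_j)\notin K$. If $(m_j,z_j)\in K$, it equals the same quantity times $1+o(1)$. Hence $\liminf\Gamma_j\ge\epsilon/2>s$.

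In the other two cases, $(x_j,y_j,z_j,\lambda_j)\to(x,y,z,\lambda)$. Write $f=F(\cdot,z)$.

*Case 2: $x\ne y$.* If $\lambda>0$, the strict form of (2.1) gives $\lim\Gamma_j>s$. If $\lambda=0$ and $f(y)>f(x)$, then $\Gamma_j\to\infty$. If $\lambda=0$ and $f(y)\le f(x)$, the numerator is at least
$$f_j(x_j)-f_j(m_j)=\lambda_j\big(\nabla f(x)^\top(x-y)+o(1)\big).$$
The strict form of (2.2) then gives $\liminf\Gamma_j>s$.

*Case 3: $x=y$.* We may assume that $v_j=(y_j-x_j)/\|y_j-x_j\|$ converges to some $v$.

If $\nabla f(x)^\top v\ne0$, then $f_j$ is monotone on the segment with slope bounded away from zero. The numerator is at least $c\lambda_j\|x_j-y_j\|$ for some $c>0$, so $\Gamma_j\to\infty$.

If $\nabla f(x)^\top v=0$, bound the maximum from below by $(1-\lambda_j)f_j(x_j)+\lambda_jf_j(y_j)$. The error formula for linear interpolation gives
$$\Gamma_j\ge\tfrac12v_j^\top\nabla^2f_j(\bar x_j)v_j$$
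for some $\bar x_j$ on the segment. Along a further subsequence, $\nabla^2F^{(j)}(\bar x_j,z_j)$ converges to a matrix that is $s$-admissible for $F$ at $(x,z)$. Again $\liminf\Gamma_j>s$.

Each case contradicts $\limsup\Gamma_j\le s$. $\square$

## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras, *Learning in matrix games can be arbitrarily complex*, Conference on Learning Theory, 2021; arXiv:2103.03405.

[2] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[3] A. Cherukuri, B. Gharesifard, and J. Cortés, *Saddle-point dynamics: conditions for asymptotic stability of saddle points*, SIAM J. Control Optim., 55 (2017); arXiv:1510.02145.

[4] A. Douady and J. Oesterlé, *Dimension de Hausdorff des attracteurs*, C. R. Acad. Sci. Paris Sér. A, 290 (1980).

[5] J. Franks, *Necessary conditions for stability of diffeomorphisms*, Trans. Amer. Math. Soc., 158 (1971).

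[6] T. Galla and J. D. Farmer, *Complex dynamics in learning complicated games*, arXiv:1109.4250.

[7] J. Ha, *Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games*, arXiv:2610.07814.

[8] T. Holding and I. Lestas, *Stability and instability in saddle point dynamics, Part I*, arXiv:1707.07349.

[9] Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher, *The limits of min-max optimization algorithms: convergence to spurious non-critical sets*, arXiv:2006.09065.

[10] N. V. Kuznetsov, *The Lyapunov dimension and its estimation via the Leonov method*, arXiv:1602.05410.

[11] J.-C. Mourrat, *PL conditions do not guarantee convergence of gradient descent-ascent dynamics*, arXiv:2602.16517.

[12] J. Nash, *The imbedding problem for Riemannian manifolds*, Ann. of Math., 63 (1956).

[13] D. Ruelle and F. Takens, *On the nature of turbulence*, Comm. Math. Phys., 20 (1971).

[14] R. A. Smith, *Some applications of Hausdorff dimension inequalities for ordinary differential equations*, Proc. Roy. Soc. Edinburgh Sect. A, 104 (1986).

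[15] T. Tao, *On the universality of potential well dynamics*, Dyn. Partial Differ. Equ., 14 (2017).

[16] J. Yang, N. Kiyavash, and N. He, *Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems*, arXiv:2002.09621.

[17] C. Bonatti, L. J. Díaz, and E. R. Pujals, *A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources*, Ann. of Math., 158 (2003).
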